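# Approximation Algorithms for Fault-Tolerant Facility Location with Link and Node Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In fault-tolerant facility location each demand is served by several facilities. The distances are fixed, however, and in the underlying network one broken link may cut a demand off from all of them. We study the problem in undirected networks that must survive up to $q\ge 1$ failures. A demand pays either for its worst-case distance to an open facility after the failures (*restoration*) or for disjoint paths to distinct open facilities (*protection*). When links and facilities fail, we obtain a factor $3q+12$ approximation for restoration and a factor $3q+O(\sqrt q)$ approximation for protection. Linear dependence on $q$ is unavoidable: for every fixed $q\ge3$, a factor of $q-1-\epsilon$ is NP-hard for both. When nodes fail as well, we obtain a factor of $O(q^3)$. The algorithms are deterministic. They run in polynomial time for protection, and in polynomial time for each fixed $q$ for restoration. If two paths of a demand may share a link, the factor for protection against link failures drops to 68 for every $q$.

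## 1 Introduction

Guha, Meyerson and Munagala [10] motivate fault-tolerant facility location by the placement of caches in a network whose nodes and links may fail. In their model a demand $j$ is assigned to $r_j$ open facilities and pays a weighted sum of the distances, and they give a constant factor approximation. This guards against the loss of a cache. It does not guard against failures of the network itself. The $r_j$ shortest paths may all pass through one link or one router, and when it fails the metric changes.

In this paper we let the network fail. We consider two ways of charging a demand. Under *restoration* it is rerouted after the failures and pays for its new distance. Under *protection* it reserves disjoint paths to $r_j$ facilities in advance and pays for their total length. Each objective contains the problem of [10] as a special case. To our knowledge, no constant factor approximation was known for either, even for one link failure.

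We give constant factor approximations for both objectives, in undirected networks, for every fixed number $q$ of failures. For link and facility failures the factors are $3q+12$ and $3q+O(\sqrt q)$, and we prove that $q-1-\epsilon$ is NP-hard for fixed $q\ge 3$. The best possible factor is therefore $\Theta(q)$ unless P = NP, in contrast with the metric problem, where it does not grow with $q$. When routers may fail too, our factor is $O(q^3)$, and we do not close the gap to the linear lower bound. The running time is polynomial for protection and has exponent $O(q)$ for restoration.

These algorithms rest on one rounding theorem, which looks at neither the demands nor the failures. Given a fractional opening of the facilities, it chooses a single set $S$ with the following property. After *any* $q$ failures, *every* ball of the surviving network that has radius $t$ and holds one unit of fractional facility has a facility of $S$ within distance $9t$ of its center.

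The difficulty is that the failures decide which balls exist, and $S$ must serve balls of all radii at once. For links we order a shortest path forest both by depth and by depth-first search. A set cut off by $q$ links is then a union of $q$ three-sided rectangles, and these can be hit cheaply. A failed router can split the forest into arbitrarily many pieces. We handle this by deleting routers in a suitable order and building a new forest after each deletion. There may be many forests, but only $O(q)$ of them matter for any one ball.

Finally, we show that for protection against link failures the factor $q$ is the price of exact disjointness. If a link may carry two paths of the same demand, we come within a factor 68 of the best disjoint solution, for every $q$.

## 2 Problem Statement

We are given an undirected graph $G=(V,E)$ on $n$ vertices with link lengths $c_e\ge0$, and a set $\mathcal F\subseteq V$ of facilities with opening costs $f_i\ge 0$. Each facility is a leaf, attached by a link of length zero to a non-facility vertex called its *site*. The failure of a facility is thus the failure of one link.

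Demands are located at non-facility vertices. Several may share a vertex, and we write $j$ for both a demand and its vertex. Demand $j$ has an integer requirement $1\le r_j\le q+1$, where $1\le q<n$.

In the *link model*, a failure set is a set of links, and paths are *disjoint* if they share no link. In the *node model*, a failure set for $j$ is a set of links and of vertices other than $j$, and paths from $j$ are *disjoint* if they share no vertex besides $j$. In both models, disjoint paths end at distinct facilities.

A solution is a set $S\subseteq\mathcal F$. Its cost is $\sum_{i\in S}f_i$ plus one of the following assignment costs.

- **Restoration.** Let $D_j^{(r)}(S)$ be the maximum, over failure sets $\Phi$ with $|\Phi|<r$, of the distance from $j$ to $S$ in $G-\Phi$. Demand $j$ pays $\sum_{r\le r_j}w_j^{(r)}D_j^{(r)}(S)$, for arbitrary weights $w_j^{(r)}\ge0$.
- **Protection.** Let $P_j(S)$ be the least total length of $r_j$ disjoint paths from $j$ to $S$. Demand $j$ pays $w_jP_j(S)$, for a weight $w_j\ge0$.

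A solution is feasible if all these quantities are finite. We assume that $\mathcal F$ itself is feasible.

To recover the problem of [10], give each facility its own site and join every demand to every site by a link whose length is their metric distance. Then $D_j^{(r)}(S)$ is the distance to the $r$th closest open facility, and $P_j(S)$ is the sum of the $r_j$ smallest distances. Non-increasing weights are obtained under protection by co-located demands, one with requirement $r$ and weight $w_j^{(r)}-w_j^{(r+1)}$ for each $r$, where $w_j^{(r_j+1)}=0$.

For restoration we use the following relaxation. Here $c^\Phi_{ij}$ is the distance in $G-\Phi$, and the sums in the constraints range over the facilities that $j$ can still reach.

$$\text{Minimize}\quad \sum_i f_iy_i+\sum_j\sum_{r\le r_j} w_j^{(r)}C_j^{(r)}$$

$$\begin{array}{rcll}
\sum_i x^\Phi_{ij}&=&1&\forall j,\ |\Phi|<r_j\\
\sum_i c^\Phi_{ij}x^\Phi_{ij}&\le& C_j^{(r)}&\forall j,\ |\Phi|<r\le r_j\\
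0\ \le\ x^\Phi_{ij}&\le& y_i\ \le\ 1&\forall i,j,\Phi
\end{array}$$

For an input of size $N$, this program has size $N^{O(q)}$.

For protection we use the usual directed network $\mathcal N$. Each vertex $v$ becomes an arc $v^-\to v^+$ of length zero, with capacity $1$ in the node model and $\infty$ in the link model. Each link $uv$ becomes two arcs $u^+\to v^-$ and $v^+\to u^-$, of length $c_{uv}$ and capacity $1$. Then $P_j(S)$ is the minimum cost of a flow of value $r_j$ from $j^+$ to $\{i^+:i\in S\}$.

The relaxation chooses $y\in[0,1]^{\mathcal F}$ and, separately for each $j$, a flow $g_j$ of value $r_j$ from $j^+$ to the facilities. This flow obeys the capacities, and at most $y_i$ of it ends at $i^+$. Writing $C_j$ for the cost of $g_j$, we minimize $\sum_if_iy_i+\sum_jw_jC_j$. This program has polynomial size. We take each $g_j$ to be acyclic and decomposed into paths.

For either relaxation, $F^*$ and $C^*$ denote the facility cost and the assignment cost of an optimal solution. We write $y(A)$ for the sum of $y_i$ over the facilities in $A$.

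### 2.1 Previous Results

Jain and Vazirani [13] introduced the metric problem, and [10] gave the first constant factor. For equal weights the factor was lowered to 2.076 [19] and then to 1.7245 [4]. Arbitrary weights are treated in [11]. Chechik and Peleg [6] and Byrka, Ghodsi and Srinivasan [3] charge for the worst set of failed facilities. In all of this work the distances are unaffected by failures.

The closest work on protection concerns source location. If all lengths are zero, protection in the link model is a case of survivable network design and has a factor 2 approximation [12]. For the node model with zero lengths, Kortsarz and Nutov [16] obtain $O(\log^2 q)$. They also allow lengths, in a variant that bounds the flow cost of each demand; see also [2]. Their ratio for that variant is logarithmic in the total demand and the total length.

Our rounding theorem combines features of two known objects. Density nets [5] stay close to every heavy ball, but tolerate no failures. Detection sets [15, 9] meet every heavy piece left by a few failures, but ignore distances and opening costs.

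We borrow several tools. Filtering is due to Lin and Vitter [17], and Step A below is the clustering of [18]. The coloring theorem is due to Asinowski et al. [1], and the link between such colorings and weighted covering is known from [20]. Describing the pieces of a tree by intervals, and treating vertices of high degree in separate forests, are familiar from connectivity oracles [8].

## 3 Constructing a Structured Forest

We discretize a fractional solution into *tokens*. A token sits on a facility, and its cost is the opening cost of that facility. A facility may hold many tokens.

**Definition 3.1** *A set $A$ of vertices is a $t$-cluster if some vertex of $A$ reaches every vertex of $A$ by a path of length at most $t$ that stays inside $A$.*

We use the following result as stated.

**Lemma 3.1** [1, Theorem 3.1] *Let a finite set carry two linear orders, and let $k\ge1$. The set can be colored with $k$ colors, in polynomial time, so that the following holds. If the intersection of a prefix of the first order with an interval of the second has at least $3k-2$ elements, then it contains every color.*

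The procedure below takes an induced subgraph $H$ of $G$, a collection of tokens in $H$ of total cost $W$, and integers $k_0,k\ge1$. Distances are measured in $H$.

- **Step A – Choosing Roots:** Let $R(u)$ be the least radius for which the ball around $u$ holds at least $k_0$ tokens. Scan the vertices with finite $R(u)$ in non-decreasing order of $R(u)$. Keep the ball of $u$ if it is disjoint from the balls kept so far. In each kept ball, open the facility of the cheapest token. These facilities are the *roots*.

- **Step B – Ordering the Forest:** Grow a shortest path forest $T$ from the roots by Dijkstra's algorithm. The *depth* of a vertex is its distance to the roots. The *arrival order* lists the roots first and then the other vertices as the algorithm adds them. Thus depths are non-decreasing, and parents arrive before their children. Also fix a depth-first *preorder* of $T$.

- **Step C – Coloring:** The tokens in $T$ inherit both orders, with ties on a facility broken arbitrarily. Apply Lemma 3.1 with $k$ colors, taking the arrival order as the first order. Choose the color of least total cost, and open every facility that holds a token of this color.

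Let $S_0$ be the set opened in Steps A and C. A *block* is the intersection of a prefix of the arrival order with an interval of the preorder. Let $T^t$ be the subforest of vertices with depth at most $4t$. Its vertices form a prefix of the arrival order, and every path in it has length at most $8t$. We count a vertex among its own descendants. The descendants in $T^t$ of any vertex form an interval of the preorder of $T^t$, and every such interval is a block.

**Proposition 3.2** *The following hold.*

1. *The set $S_0$ costs at most $W/k_0+W/k$.*
2. *A block disjoint from $S_0$ holds fewer than $3k$ tokens.*
3. *A $t$-cluster of $H$ that holds at least $k_0$ tokens lies in $T^t$.*

**Proof:** The kept balls are disjoint, and each root costs at most $1/k_0$ of the total token cost in its ball. The cheapest color costs at most $W/k$. This proves the first claim, and the second follows from Lemma 3.1.

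For the third, the center $u$ of the cluster has $R(u)\le t$. Its ball meets a kept ball of radius at most $t$, possibly itself. So $u$ is within $3t$ of a root, and every vertex of the cluster is within $4t$. ■

**Lemma 3.3** *Let $A$ be a $t$-cluster of $H$ that is disjoint from $S_0$ and holds $M\ge k_0$ tokens. Then $T^t$ contains more than $M/(3k)$ link-disjoint paths from $A$ to $S_0$.*

**Proof:** By Proposition 3.2, $A$ lies in $T^t$. Let $m$ be the maximum number of such paths. By Menger's theorem there is a set $X$ of vertices of $T^t$ that contains $A$, avoids $S_0$, and is left by exactly $m$ links of $T^t$.

No root is in $X$. Hence a vertex of $T^t$ belongs to $X$ exactly when an odd number of these $m$ links lie on its path to the root. The vertices below any one link form an interval of the preorder of $T^t$. So $X$ is the symmetric difference of $m$ intervals, and therefore a union of at most $m$ intervals. Each is a block disjoint from $S_0$, which gives $M<3km$. ■

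## 4 The Algorithm

The algorithm solves the relaxation, scales the fractional openings, and rounds them to a set with the following property.

**Definition 4.1** *Let $\hat y\in[0,1]^{\mathcal F}$. A set $S\subseteq\mathcal F$ is a $q$-net for $\hat y$ if, for every $t\ge0$ and every $t$-cluster $A$ with $\hat y(A)\ge1$ and $A\cap S=\emptyset$, there is a flow of value $q+1$ from $A$ to $S$ such that:*

- *each flow path has length at most $8t$ and meets $A$ only in its first vertex;*
- *each link (in the link model), or each vertex outside $A$ (in the node model), carries at most one unit.*

In the node model each link also carries at most one unit, since every link that is used has an endpoint outside $A$.

### 4.1 Phase 1: Filtering and Scaling

Fix $\alpha\in(0,1)$ and set $\hat y_i=\min\{1,\,y_i/(1-\alpha)\}$. Then $\sum_if_i\hat y_i\le F^*/(1-\alpha)$, and $y(A)\ge1-\alpha$ implies $\hat y(A)\ge1$.

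In Phase 2 we place $\lfloor M\hat y_i\rfloor$ tokens on each facility $i$, for an integer $M$ that depends on the model. The tokens have total cost $W\le M\sum_if_i\hat y_i$. Every set $A$ with $\hat y(A)\ge1$ holds at least $M-n$ of them.

### 4.2 Phase 2: Rounding in the Link Model

Take $M=(3q+1)n$. Run Steps A – C once, with $H=G$, $k_0=3qn$ and $k=n$, and let $S=S_0$.

**Lemma 4.1** *The set $S$ is a $q$-net for $\hat y$ in the link model, and it costs at most $(3q+3)\sum_if_i\hat y_i$.*

**Proof:** A $t$-cluster $A$ with $\hat y(A)\ge1$ holds at least $3qn$ tokens. If it avoids $S$, Lemma 3.3 gives $q+1$ link-disjoint paths from $A$ to $S$, each of length at most $8t$. Start each path at its last vertex in $A$. The cost bound follows from Proposition 3.2, since $(3q+1)(1+\frac1{3q})\le3q+3$. ■

### 4.3 Phase 2: Rounding in the Node Model

One failed vertex may now separate many small subtrees from their root, and a cluster may contain any selection of them. We pass the tokens of such subtrees on to a new forest that avoids this vertex. Before deleting the vertex, we give it many disjoint paths to open facilities. This will guarantee that no cluster we still have to serve passes through it.

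Let $Q=q+1$ and $M=57Q^3n$. Each vertex has a *key*, initially $\infty$, and a *pile*, initially empty. Tokens never leave their facilities; a pile only records the round in which a token is next used. The first round uses $H=G$ and all the tokens. Each round consists of the following steps.

- **Step D – Building a Forest:** Discard those tokens of this round that have already taken part in $2Q$ rounds. The others *take part* in the round. Run Steps A – C on $H$ and these tokens, with $k_0=k=Qn$. Then discard those of them that lie on $S_0$ or outside $T$.

- **Step E – Finding Hubs:** Consider a remaining token on a vertex $v$. Its *hub* is the first vertex $z$ on the tree path from $v$ to its root that has a descendant in $S_0$ arriving before $v$. The root qualifies, and $v$ does not, being a leaf of $T$ outside $S_0$. The child of $z$ on this path is the token's *branch*.

- **Step F – Bundling:** For each $z$, scan the tokens with hub $z$ in arrival order. Start with an empty bundle and with no child of $z$ marked.
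  1. Discard the scanned token if its branch is marked. Otherwise add it to the bundle.
  2. When the bundle has $n$ tokens, open the facility of its cheapest token and mark that token's branch. Discard the bundle and start a new one.
  3. Suppose the $4Q$th mark is made while scanning a token on $v$. Replace the key of $z$ by the minimum of that key and the depth of $v$. Move all unscanned tokens with hub $z$ to the pile of $z$, and end the scan.

  A bundle left incomplete is discarded.

- **Step G – Deleting a Hub:** If no vertex of $H$ has a finite key, stop. Otherwise delete from $H$ a vertex $z$ of smallest key. The next round, called the *round of $z$*, uses the tokens in the pile of $z$.

Let $S$ be the set of all facilities opened. Every token in a bundle has an unmarked branch, so each completed bundle marks a new child. The tree paths from $z$ to the facilities opened by its bundles give the following.

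**Proposition 4.2** *A vertex $z$ with key at most $\sigma<\infty$ has $4Q$ paths to $S$, each of length at most $\sigma$, that share no vertex besides $z$.*

In particular no facility is ever deleted, and there are at most $n$ rounds.

**Lemma 4.3** *The set $S$ costs at most $285Q^3\sum_if_i\hat y_i$.*

**Proof:** Each token takes part in at most $2Q$ rounds, so Step D costs at most $2Q\cdot 2W/(Qn)$ in total. Each token enters at most one bundle, so Step F costs at most $W/n$. The sum is $5W/n$. ■

**Lemma 4.4** *The set $S$ is a $q$-net for $\hat y$ in the node model.*

**Proof:** Suppose that a $t$-cluster $A$, with $\hat y(A)\ge1$ and $A\cap S=\emptyset$, does not have the required flow. By linear programming duality there are *tolls* $\ell_v\ge0$ on the vertices, zero on $A$ and of total less than $Q$, such that

$$\text{the vertices of any walk of length at most }8t\text{ from }A\text{ to }S\text{ have total toll at least }1. \tag{1}$$

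By Proposition 4.2 and averaging,

$$\text{a vertex }z\text{ with key at most }4t\text{ has a path to }S\text{ of length at most }4t\text{ whose toll, excluding }z,\text{ is less than }\tfrac14. \tag{2}$$

By (1) and (2), no vertex of $A$ ever has key at most $4t$.

Call a round *early* if it precedes the first deletion of a vertex whose key exceeds $4t$. In every early round $A$ is still a $t$-cluster of $H$. Keys never increase, so a vertex of $H$ whose key is at most $4t$ during an early round has its own round later, and that round is early too.

Call a round *relevant* if it is the first round, or if it is an early round of a vertex with toll at least $\frac12$. There are at most $2Q$ relevant rounds. A token on $A$ that takes part in a relevant round is *lost* there unless it is moved to the pile of another relevant round.

Every token on $A$ takes part in the first round. Until it is lost it takes part only in relevant rounds, so the limit of $2Q$ rounds does not remove it before then. Hence every token on $A$ is lost in some relevant round. We show that each relevant round loses at most $28Qk$ tokens, where $k=Qn$. Then $A$ holds at most $56Q^3n<M-n$ tokens, a contradiction.

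Fix a relevant round. We may assume that at least $k$ tokens on $A$ take part in it, so that $A$ lies in $T^t$. By (1), $T^t$ has fewer than $Q$ vertex-disjoint paths from $A$ to $S_0$. By Menger's theorem, some set $\Psi$ of fewer than $Q$ vertices meets all paths from $A$ to $S_0$ in $T^t$.

Consider the components of $T^t-\Psi$ that meet $A$. None contains a vertex of $S_0$, so the top vertex of each has its parent in $\Psi$. Call such a component *inner* if it contains the parent of a vertex of $\Psi$, and *outer* otherwise. An outer component consists of all descendants in $T^t$ of one child of a vertex of $\Psi$, and so it is a block.

We first set aside three families of blocks, all disjoint from $S_0$.

1. Each vertex of $A\cap\Psi$ is a block. This gives at most $|\Psi|$ blocks.
2. An inner component containing the parents of $b\geq 1$ vertices of $\Psi$ is an interval with $b$ subintervals removed. It is a union of at most $b+1\le2b$ blocks. This gives at most $2|\Psi|$ blocks in all.
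3. For each $z\in\Psi$, take the descendants of $z$ that arrive before every descendant of $z$ in $S_0$. This gives at most $|\Psi|$ blocks.

These blocks hold at most $4Q\cdot3k$ tokens.

Any other token on $A$ sits on a vertex $v$ of an outer component $K$, directly below some $z\in\Psi$. Moreover, $z$ has a descendant in $S_0$ that arrives before $v$. No vertex of $K$ has such a descendant, since it would lie in $T^t$ and hence in $K$. So the token's hub is $z$, and its branch is the top vertex of $K$. Step F treats it in one of three ways.

**Case 1:** The token enters a bundle. Each $z$ forms at most $4Q$ bundles in this round, so this happens to at most $4Q^2n=4Qk$ tokens with hubs in $\Psi$.

**Case 2:** The token is discarded because its branch is marked. The facility whose opening marked the branch arrives no later than $v$, so it lies in $K$. Applying (1) to the path from $v$ to this facility shows that $K$ has toll at least $1$.

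**Case 3:** The token is moved to the pile of $z$. Then the key of $z$ is at most the depth of $v$, which is at most $4t$. So the round of $z$ is early. If the token is lost, then $\ell_z<\frac12$. Walk from $v$ up to $z$ and continue along the path given by (2). This walk has length at most $8t$, so by (1) the toll of $K$ exceeds $\frac14$.

The components are disjoint, so fewer than $4Q$ of them have toll exceeding $\frac14$. Each such outer component holds fewer than $3k$ tokens. Thus Cases 2 and 3 lose at most $12Qk$ tokens. The round loses at most $12Qk+4Qk+12Qk=28Qk$ in total. ■

Lemmas 4.1, 4.3 and 4.4 give the rounding theorem.

**Theorem 4.1** *In an undirected network, for every $q\ge1$ and $\hat y\in[0,1]^{\mathcal F}$, a $q$-net of cost at most $\beta\sum_if_i\hat y_i$ can be found deterministically in time polynomial in the input size and $q$. Here $\beta=3q+3$ in the link model and $\beta=285(q+1)^3$ in the node model.*

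### 4.4 Restoration

Let $S$ be the $q$-net for $\hat y$.

**Lemma 4.5** *For every demand $j$ and every failure set $\Phi$ with $|\Phi|<r_j$, the distance from $j$ to $S$ in $G-\Phi$ is at most $\frac9\alpha\sum_ic^\Phi_{ij}x^\Phi_{ij}$.*

**Proof:** Let $t=\frac1\alpha\sum_ic^\Phi_{ij}x^\Phi_{ij}$, and let $A$ be the ball of radius $t$ around $j$ in $G-\Phi$. It is a $t$-cluster and contains no failed vertex. By Markov's inequality $y(A)\ge1-\alpha$, so $\hat y(A)\ge1$.

If $A$ meets $S$ we are done. Otherwise take the flow of Definition 4.1. Each element of $\Phi$ carries at most one of its $q+1$ units, so some flow path survives. We reach the start of this path within distance $t$, and its end within a further $8t$. ■

The total cost is therefore at most $\frac{\beta}{1-\alpha}F^*+\frac9\alpha C^*$. Setting $\alpha=9/(\beta+9)$ balances the two factors.

**Theorem 4.2** *In undirected networks, restoration has a factor $3q+12$ approximation in the link model and a factor $285(q+1)^3+9$ approximation in the node model. The running time is $N^{O(q)}$ for inputs of size $N$.*

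Lemma 4.5 holds for every pair $(j,\Phi)$ at once. Changing the objective of the relaxation therefore gives the same factors for two other assignment costs. One is the total distance under the worst common set of at most $q$ failures, as in [6]. The other is the expected total distance under an explicitly listed distribution of such sets, however correlated. In the second case the running time is polynomial for all $q$.

### 4.5 Protection

A short surviving path for every failure set does not imply short disjoint paths. We therefore bound the successive augmenting paths of a minimum cost flow directly.

Fix a demand $j$, and write $r=r_j$. Let $\kappa_p$ be the minimum cost of a flow of value $p$ from $j^+$ to $S$ in $\mathcal N$, so that $\kappa_0=0$ and $\kappa_r=P_j(S)$. Join each $i^+$ with $i\in S$ to a new sink by an arc of length zero and infinite capacity.

Let $1\le p\le r$, and suppose that $\kappa_{p-1}$ is finite. Let $\varphi$ be an optimal integral acyclic flow of value $p-1$, decomposed into $p-1$ paths. The *level* $\pi(u)$ of a node $u$ is its distance from $j^+$ in the residual network of $\varphi$, possibly $\infty$. The sink has level $L=\kappa_p-\kappa_{p-1}$. For an arc $u\to v$ of length $c$,

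$$\pi(v)\le\pi(u)+c\ \text{ if }\varphi\text{ does not saturate it},\qquad \pi(v)\ge\pi(u)+c\ \text{ if }\varphi\text{ uses it}. \tag{3}$$

In particular $\pi(i^+)\ge L$ for all $i\in S$.

**Lemma 4.6** *For every $\theta\ge0$, the set $A_\theta=\{v\in V:\pi(v^+)\le\theta\}$ is a $\theta$-cluster.*

**Proof:** Take a shortest residual path from $j^+$ to $v^+$, where $v\in A_\theta$. If it uses a reverse arc, let $u$ be the node reached by the last one. Then $u$ lies on a path of $\varphi$. Replace the part before $u$ by the initial segment of that path.

The result is a walk in $\mathcal N$. On each of its arcs the level rises by at least the length of the arc: by (3) on the initial segment, and by the choice of a shortest path on the rest. So the walk has length at most $\theta$, and none of its levels exceeds $\theta$. It gives a walk from $j$ to $v$ inside $A_\theta$. ■

An arc $u\to v$ *crosses* $\theta$ if $\pi(u)\le\theta<\pi(v)$. By (3), each path of $\varphi$ has at most one arc crossing $\theta$. For any flow $g$, let $U_g(\theta)$ be the amount of $g$ on the arcs that cross $\theta$ and are not saturated by $\varphi$. Again by (3),

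$$\int_0^\infty U_g(\theta)\,d\theta\le\mathrm{cost}(g). \tag{4}$$

**Lemma 4.7** *Let $0\le\theta_1<\theta_2<\infty$. Let $g$ be a flow of value $|g|$ that obeys the capacities, and whose paths lead from levels at most $\theta_1$ to levels at least $\theta_2$. Then $(|g|-p+1)(\theta_2-\theta_1)\le\mathrm{cost}(g)$.*

**Proof:** Every path of $g$ crosses every $\theta\in[\theta_1,\theta_2)$. At most $p-1$ saturated arcs cross $\theta$, and each has capacity one. So $U_g(\theta)\ge|g|-p+1$, and we apply (4). ■

**Lemma 4.8** *Let $s\ge0$ be an integer, let $Q=q+s+1$, and let $S$ be a $(q+s)$-net for $\hat y$. Then, with $H_m$ the $m$th harmonic number,*

$$P_j(S)\le\frac{9Q}{s+1}\Big(\frac1\alpha+H_{s+1}\Big)C_j .$$

**Proof:** Take any $\theta>C_j/(r-p+\alpha)$. By Lemma 4.7, the paths of $g_j$ that end above level $\theta$ have total value at most $p-1+C_j/\theta<r-1+\alpha$. The other paths end in $A_\theta$. So $y(A_\theta)\ge1-\alpha$, and hence $\hat y(A_\theta)\ge1$.

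If $A_\theta$ meets $S$, then $L\le\theta$. Otherwise Lemma 4.6 and Definition 4.1 give a flow of value $Q$ and cost at most $8\theta Q$. Started at the nodes $v^+$ with $v\in A_\theta$, this flow obeys the capacities of $\mathcal N$, and it ends at levels at least $L$. By Lemma 4.7, $(Q-p+1)(\theta_2-\theta)\le8\theta Q$ for every finite $\theta_2$ with $\theta<\theta_2\le L$.

In both cases $L\le9\theta Q/(Q-p+1)$. Since $Q\ge r+s$, letting $\theta$ decrease to its bound gives

$$\kappa_p-\kappa_{p-1}\le\frac{9QC_j}{(r-p+\alpha)(r-p+s+1)} .$$

By induction all of $\kappa_1,\dots,\kappa_r$ are finite. Sum over $p$. The term $p=r$ contributes $9QC_j/(\alpha(s+1))$. The others are bounded using $\sum_{u\ge1}\frac1{u(u+s+1)}=\frac{H_{s+1}}{s+1}$. ■

With $s=0$ and $\alpha=\frac12$, the total cost is at most $2\beta F^*+27(q+1)C^*$.

**Theorem 4.3** *In undirected networks, protection has a factor $27(q+1)$ approximation in the link model and a factor $570(q+1)^3$ approximation in the node model. The running time is polynomial even when $q$ is part of the input.*

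### 4.6 A Tighter Analysis

In the link model it pays to build a net for slightly more failures than required. Let $\lambda=\lceil\sqrt q\,\rceil+1$, and choose $\alpha=1/\lambda$ and $s+1=9\lambda$. Then $Q=q+9\lambda$.

Since $H_{9\lambda}\le1+\ln(9\lambda)\le2\lambda$ for $\lambda\ge2$, Lemma 4.8 bounds the assignment cost by $3QC^*$. By Theorem 4.1 the facility cost is at most $3Q\frac{\lambda}{\lambda-1}F^*$.

**Theorem 4.4** *In undirected networks, protection in the link model has a factor $3q+O(\sqrt q)$ approximation in polynomial time.*

## 5 The Metric Problem Revisited

The metric problem has an approximation factor independent of the requirements. We show that this is no longer possible when links fail, and that for protection it becomes possible again if disjointness is slightly relaxed.

### 5.1 A Linear Lower Bound

Minimum vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within $q-1-\epsilon$ for every fixed $q\ge3$ and $\epsilon>0$ [7]. Under the Unique Games Conjecture it is NP-hard within $q-\epsilon$ for every fixed $q\ge2$ [14].

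Take such a hypergraph with edges $e_1,\dots,e_m$, and let $\Lambda=m(q+1)$. For each of its vertices $u$, build a *line* of links of length zero through

$$o_u,\ a_u^1,\ b_u^1,\ a_u^2,\ b_u^2,\ \dots,\ a_u^m,\ b_u^m,\ i_u .$$

Here $o_u$ is a facility of cost $0$ and $i_u$ is a facility of cost $1$.

For each edge $e_t$, add a demand $j_t$ at a new vertex. Join it to $a_u^t$ and $b_u^t$, for every $u\in e_t$, by links of length $\Lambda^t$. Its requirement is $q+1$, and all its weights equal $\Lambda^{-t-1}$. These numbers have polynomially many bits. We may assume that every $o_u$ is open.

**Lemma 5.1** *In both models and under both objectives, $j_t$ pays at most $1/m$ if $i_u$ is open for some $u\in e_t$. Otherwise it pays at least $1$, or the solution is infeasible.*

**Proof:** Suppose that $i_u$ is open for some $u\in e_t$. Take the $q$ paths through $a^t_{v}$ to $o_{v}$, for $v\in e_t$, and the path through $b_u^t$ to $i_u$. They share only $j_t$, and each has length $\Lambda^t$. So $j_t$ pays at most $(q+1)/\Lambda=1/m$.

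Suppose that no such $i_u$ is open. On each of the $q$ lines of $e_t$, fail the link that precedes $a_u^t$. A surviving path from $j_t$ to an open facility must leave these lines through some $j_{t'}$ with $t'>t$, so it has length at least $\Lambda^{t+1}$. This bounds $D_{j_t}^{(q+1)}$ from below. It also bounds $P_{j_t}$, because one of any $q+1$ disjoint paths survives. ■

A vertex cover of size $\nu$ thus gives a solution of cost at most $\nu+1$. Conversely, from a solution take the vertices $u$ with $i_u$ open, and add one vertex of each edge still uncovered. This is a cover whose size is at most the cost of the solution. Taking disjoint copies of the hypergraph makes the additive $1$ negligible.

**Theorem 5.1** *Fix $q\ge3$ and $\epsilon>0$. With lengths and weights given in binary, restoration and protection are NP-hard to approximate within $q-1-\epsilon$, in both the link model and the node model. Under the Unique Games Conjecture they are NP-hard to approximate within $q-\epsilon$, for every fixed $q\ge2$.*

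### 5.2 Sharing a Link Between Two Paths

Consider protection in the link model. We still require the $r_j$ paths of a demand to end at distinct facilities, but we allow two of them on any other link. We compare with the relaxation of Section 2, in which all links have capacity one.

Open the set $B=\{i:y_i\ge\frac12\}$. Place $\lfloor28ny_i\rfloor$ tokens on every other facility $i$, and run Steps A – C with $H=G$ and $k_0=k=n$. Let $S=B\cup S_0$. By Proposition 3.2 it costs at most $56F^*$.

**Lemma 5.2** *Each demand $j$ has $r_j$ paths to distinct facilities of $S$, of total length at most $68C_j$, with no link on more than two of them.*

**Proof:** In $\mathcal N$, double the capacity of the arcs of all links other than facility links. Define $\kappa_p$, $\varphi$, $\pi$ and $L$ in this network as in Section 4.5, for $1\le p\le r=r_j$. Inequalities (3) and (4) and Lemma 4.6 remain valid.

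For $0\le\theta<L$, let $b(\theta)$ count the paths of $\varphi$ that end in $B$ at a facility whose site lies in $A_\theta$. Let $m(\theta)=r-b(\theta)$. This function is non-increasing and at least $1$.

The saturated arcs crossing $\theta$ are of three kinds. There are $b(\theta)$ arcs into facilities of $B$, some number $e_1$ of arcs into facilities of $S_0$, and some number $e_2$ of doubled arcs. Each path of $\varphi$ crosses $\theta$ at most once, so

$$e_1+2e_2<m(\theta). \tag{5}$$

The flow $g_j$ puts at most $1$ on any link arc, and at most $\frac12$ on an arc into a facility of $S_0$. By (5) it puts at most $b(\theta)+m(\theta)/2$ on the saturated arcs crossing $\theta$. Every path of $g_j$ either crosses $\theta$ or ends in $A_\theta$. Hence

$$y(A_\theta)\ge m(\theta)/2-U_{g_j}(\theta).$$

Suppose that $U_{g_j}(\theta)\le m/4$, where $m=m(\theta)$. Since $\theta<L$, the set $A_\theta$ avoids $S$, and in particular avoids $B$. So it holds at least $7nm-n\ge6nm$ tokens. Lemma 3.3 gives $2m$ link-disjoint paths from $A_\theta$ to $S_0$, each of length at most $8\theta$. None enters a facility of $B$.

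Each of these paths crosses every $\theta'\in[\theta,L)$. By (5) applied at $\theta'$, at least $m$ of them do so on an unsaturated arc. Now (4) gives $m(L-\theta)\le16m\theta$, that is, $L\le17\theta$.

It follows that $U_{g_j}(\theta)>m(\theta)/4$ whenever $\theta<L/17$. Using (4) and the monotonicity of $m(\theta)$,

$$C_j\ \ge\ \frac14\int_0^{L/17}m(\theta)\,d\theta\ \ge\ \frac1{68}\int_0^Lm(\theta)\,d\theta .$$

In particular $L$ is finite for each $p\le r$.

Now take $p=r$. By (3), a path of $\varphi$ that ends at a facility with site $v$ has length at most $\pi(v^+)\le L$. The last integral equals $L$, plus $\pi(v^+)$ for each path ending in $B$, plus $L$ for each other path. So it is at least $L+\mathrm{cost}(\varphi)=\kappa_r$. ■

**Theorem 5.2** *In undirected networks, for any requirements, one can find in polynomial time a solution for protection in the link model in which each link carries at most two paths of any one demand, and these paths end at distinct facilities. Its cost is at most 68 times the optimum with disjoint paths.*

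On the complete bipartite instances of Section 2, sharing links gives no advantage. Theorem 5.2 thus contains a constant factor approximation for the problem of [10], although with a larger constant.

The main question left open is whether node failures are harder than link failures. Theorems 4.2, 4.3 and 5.1 place the best factor for the node model between $q-1$ and $O(q^3)$, unless P = NP. A bound of $\beta=O(q)$ for the node model in Theorem 4.1 would make it linear for both objectives.
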